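\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\pref}[1]{\langle #1\rangle}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1}.}
\newcommand{\epf}{\hfill$\blacksquare$\bigskip}

\title{Prudent Rationalizability and Common Assumption\\
of Rationality with Non-Standard Beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an epistemic foundation for prudent rationalizability, equivalently
iterated admissibility, in finite games with observed actions. Players are
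cautious about each other's belief hierarchies as well as strategies. Their
beliefs are finitely additive, non-standard conditional probabilities, and two
beliefs are identified when they rank simple bets alike. We construct a compact,
continuous, complete and terminal type structure, and show that in every complete
structure cautious rationality and common c-strong belief in it yield exactly the
prudently rationalizable strategies. If some player is not indifferent among all
of her strategies, the canonical beliefs have hyperreal representations under
which this condition is \textit{rationality and common assumption of
rationality}. Brandenburger, Friedenberg and Keisler (2008) proved the latter
impossible in complete, continuous lexicographic structures. For the same games,
we determine when the impossibility persists. In a structure that has countably
many measurable sets and is complete for the probabilities in a given
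non-Archimedean field, our condition can hold if and only if the value group of
the field is not cyclic.
\end{abstract}

\section{Introduction}

\textit{Prudent rationalizability} (Heifetz et al.\ 2021) describes
forward-induction reasoning by cautious players. In games without unawareness it
selects the same behavior as iterated admissibility. De Vito (2025) recast it as
a reduction procedure on conditional non-standard beliefs. At each step, a player
must \textit{c-strongly believe} the sets of strategies obtained at all earlier
steps, in keeping with the best rationalization principle of Battigalli (1996).
De Vito offers this as a step toward an epistemic foundation. He announces a
canonical model of non-standard belief hierarchies and leaves the foundation
itself open.

Such a foundation faces a well-known obstacle. A player who rules nothing out
should be cautious about what the co-players believe, and not only about what
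they do. Brandenburger, Friedenberg and Keisler (2008, henceforth BFK) formalized
this idea with lexicographic probabilities, and called the resulting condition
\textit{rationality and common assumption of rationality} (RCAR). In a complete
type structure, the finite levels of RCAR match the rounds of iterated
admissibility. But if the structure is also continuous and some player is not
indifferent, RCAR holds at no state (BFK, Theorem 10.1). This suggests that
players cannot both consider every possibility and reason without bound.

We show that they can, and we identify the probabilities they need. Two notions
are central. First, a type is described by how it ranks \textit{bets}, which in
the canonical model are simple acts on finite-order events. Completeness,
continuity and terminality all refer to these rankings. Second, we extend
c-strong belief from strategies to strategy-type pairs: every measurable event
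compatible with the believed set must be infinitely more likely than every
measurable event that contradicts it.

Our results concern finite games with observed actions and finitely additive
beliefs. Theorem 1 constructs a canonical type structure that is compact,
continuous, complete and terminal. Theorem 2 shows that, in \textit{every}
complete structure, cautious rationality and common c-strong belief in it
characterize prudent rationalizability. In a compact structure, the players who
satisfy this condition also c-strongly believe the condition itself. The theorem
covers the case of transparent caution envisaged by De Vito.

The other two results assume, like BFK's theorem, that some player is not
indifferent. Theorem 3 represents the canonical beliefs by hyperreal measures on
all sets of states, chosen for the given game, so that our condition \textit{is}
RCAR with BFK's axioms for assumption unchanged. Cautious players then give
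positive probability to every single strategy-hierarchy profile of the
co-players. Theorem 4 fixes a non-Archimedean field and considers structures that
are complete for probabilities in that field and have countably many measurable
sets. Every finite level of reasoning is then possible. All levels can hold at
once if and only if the \textit{value group} of the field, its group of orders of
magnitude, is not cyclic. Thus the impossibility persists in the field
$\R(\epsilon)$ generated by one infinitesimal, and disappears when a much smaller
second infinitesimal is added.

Earlier responses to BFK give up continuity, or some caution, or the
representation of hierarchies by types. Keisler and Lee (2023) obtain RCAR in
complete but discontinuous structures. Yang (2015) and Catonini and De Vito
(2024) work in the canonical lexicographic structure, but require only the
payoff-relevant parts of an event to be infinitely more likely than its
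complement. Catonini and De Vito also show that completeness does not suffice for
their characterization. Lee (2016), whose result is closest to ours, obtains RCAR
in a canonical space of lexicographic hierarchies, using hierarchies that cannot
be represented as lexicographic types. Here every coherent hierarchy is a type
with a single belief about the co-players' types, and that belief can assume RCAR
itself.

Several ideas are borrowed. Halpern (2010, Section 7), discussing BFK, suggested
studying lexicographic systems that are not well-founded, and an analogue of
assumption for non-standard probabilities. Halpern and Pass (2009) define caution
relative to a language, much as we define it relative to an algebra. The
inverse-limit construction follows Mertens and Zamir (1985), with preferences in
place of measures as in Epstein and Wang (1996) and Di Tillio (2008). Hyperreal
measures that charge every point go back to Bernstein and Wattenberg (1969). The
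negative half of Theorem 4 adapts BFK's argument. We do not use the model
announced by De Vito, and we do not treat unawareness.

\textit{Organization}. Section 2 collects facts about ordered fields and algebras
of sets. Section 3 describes games, beliefs and type structures. Section 4
extends c-strong belief and recalls assumption. Section 5 defines the epistemic
conditions, and Section 6 states the theorems. The Appendix proves them.

\section{Preliminaries}

A \textbf{field} is always an ordered field $\F$ containing $\R$. It is
\textbf{non-Archimedean} if $\F\neq\R$. A \textbf{hyperreal field} is a
non-Archimedean ultrapower of $\R$. For $x,y\geq0$, write $x\gg y$ if $x>ny$ for
all $n\in\N$. In particular, $x\gg0$ means $x>0$. For $x,y>0$, write $x\asymp y$
if neither $x\gg y$ nor $y\gg x$. The equivalence classes of $\asymp$ are the
\textbf{orders of magnitude}. Under multiplication they form an ordered group,
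the \textbf{value group} of $\F$.

\begin{remark}\label{rem:cyclic}
The value group of $\F$ is not cyclic if and only if $\F$ contains a sequence
\begin{equation}\label{eq:chain}
0<\epsilon_0\ll\epsilon_1\ll\epsilon_2\ll\cdots\ll1 .
\end{equation}
\end{remark}

Indeed, in a cyclic group such a sequence would give an infinite decreasing
sequence of positive exponents. Conversely, if there is no such sequence, every
nonempty set of infinitesimal orders has a largest member. Unless the group is
trivial, let $g$ be the largest infinitesimal order. If $x$ were the largest
infinitesimal order that is not a power of $g$, then $x/g$ would be a larger one.
So $g$ generates the group.

The field $\R(\epsilon)$ of rational functions of one positive infinitesimal
(Hammond 1994) has a cyclic value group. The field $\R(\epsilon,\delta)$, with
$0<\delta<\epsilon^n$ for all $n$, does not: take
$\epsilon_n=\delta/\epsilon^n$. Neither does any hyperreal field: take iterated
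square roots of $\epsilon$.

A \textbf{space} is a nonempty set with an algebra of subsets, called
\textbf{measurable}. Finite sets of strategies carry the power set, and products
carry the algebra generated by measurable rectangles. Each space has the topology
with the measurable sets as a base. So the closed sets are the intersections of
measurable sets, and measurable maps are continuous. A \textbf{Stone space} is a
space that is compact and Hausdorff. Its measurable sets are exactly its clopen
sets, and it is metrizable if they are countably many. A set \textbf{meets}
another if they intersect, and \textbf{misses} it otherwise. All probabilities
are finitely additive.

A \textbf{lexicographic probability system} (LPS) is a well-ordered sequence of
real-valued probabilities. The \textbf{sign} it gives to a function is the sign
of the first nonzero expectation, or zero if there is none. If an LPS gives a
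positive sign to $\one_C-n\one_D$ for all $n\in\N$, then one of its measures
charges $C$ before any charges $D$. We use the following result (Blume et al.\
1991, Halpern 2010).

\begin{description}
\item[(F1)] For every $\F$-valued probability on a finite set, there is a finite
LPS that gives each real function the sign of its expectation under that
probability.
\end{description}

\section{Framework}

\subsection{Finite Games with Observed Actions}

Fix a finite game $G$ with observed actions and a set $I$ of at least two
players. We follow the notation of De Vito (2025). The set of non-terminal
histories is $H$, and $\varnothing$ is the initial history. Player $i$ has
strategy set $S_i$ and strategic-form payoff function $U_i$. The sets $S_i(h)$
and $S_{-i}(h)$ consist of the strategies of $i$, and the profiles of the
co-players, that allow $h$. The game is \textbf{nontrivial} if
$U_i(s_i,s_{-i})<U_i(s_i',s_{-i})$ for some $i$, $s_i$, $s_i'$ and $s_{-i}$.

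Let $S_i^0:=S_i$. Let $S_i^{n+1}$ consist of the strategies in $S_i^n$ that are
not weakly dominated on $S_{-i}^n$ by a mixture of strategies in $S_i^n$, and let
$S_i^\infty:=\cap_nS_i^n$. These sets are also the steps of prudent
rationalizability (Meier and Schipper 2024, De Vito 2025), so we call the
elements of $S_i^\infty$ \textbf{prudently rationalizable}.\footnote{We use the
version with weak sequential best replies, described at the end of Section 6 of
De Vito (2025). Requiring optimality also at histories that a strategy precludes
can separate behaviorally equivalent strategies, which iterated admissibility
never does.} We use one more known result (Pearce 1984, Lemma 4; BFK, Lemma E.1).

\begin{description}
\item[(F2)] If $s_i\in S_i^{n+1}$, then $s_i$ maximizes expected payoff over all
of $S_i$ against some real probability whose support is exactly $S_{-i}^n$.
\end{description}

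\subsection{Conditional Beliefs}

Let $Y$ be a space and $X:=S_{-i}\times Y$. Put
$[s_{-i}]:=\{s_{-i}\}\times Y$ and $[h]:=S_{-i}(h)\times Y$.

\begin{definition}
An $\F$-valued \textbf{conditional non-standard probability system} (CNPS) on $X$
is a family $\mu=(\mu(\cdot|h))_{h\in H}$ of $\F$-valued probabilities such that
$\mu([h]|h)=1$ and, for every measurable $A\subseteq[h']\subseteq[h]$,
\[
\mu(A|h)=\mu(A|h')\,\mu([h']|h).
\]
It is \textbf{cautious} if $\mu(C|\varnothing)>0$ for every nonempty measurable
$C$.
\end{definition}

We write $\mu(A)$ for $\mu(A|\varnothing)$, and likewise for expectations. A
probability that charges every $[s_{-i}]$ determines a unique CNPS by
conditioning, and we identify the two.

A strategy $s_i$ is \textbf{optimal} under $\mu$ if, at every $h$ that it allows,
it maximizes conditional expected payoff over $S_i(h)$. If $\mu$ charges every
$[s_{-i}]$, this is equivalent to maximization at $\varnothing$, because
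switching to a better continuation at $h$ would raise the initial expected
payoff.

Fix a subfield $\K$ of $\R$ that contains all payoffs. One may take $\K=\R$, or
the countable subfield generated by the payoffs. A \textbf{bet} is a measurable
function $f:X\to\K$ with finitely many values. The \textbf{preference} of $\mu$
is
\[
\pref{\mu}:=\{(h,f): h\in H,\ f\text{ is a bet},\ \E_\mu(f|h)\geq0\}.
\]
Two CNPSs are \textbf{equivalent} if they have the same preference. Let
$\mathcal P_i(Y)$ be the set of preferences of all CNPSs on $X$, with values in
any field. Its algebra is generated by the sets $\{p:(h,f)\in p\}$. Let
$\mathcal P_i^+(Y)$ be the subspace of preferences of cautious CNPSs. Given a
measurable map $\phi:Y'\to Y$, we also write $\phi$ for its product with the
identity on $S_{-i}$. Taking image measures gives a measurable map
\[
\widehat\phi:\mathcal P_i(Y')\to\mathcal P_i(Y),\qquad
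\widehat\phi(p):=\{(h,f):(h,f\circ\phi)\in p\}.
\]

A CNPS is \textbf{simple} if its measures are real-valued and finitely supported.
Given simple CNPSs $(\mu_\lambda)_{\lambda\in\Lambda}$ and an ultrafilter
$\mathcal U$ on $\Lambda$, let $\E_\mu(f|h)$ be the class of
$(\E_{\mu_\lambda}(f|h))_{\lambda\in\Lambda}$ in $\R^\Lambda/\mathcal U$. We call
the resulting CNPS $\mu$ \textbf{hyperfinite}. It assigns a probability to every
subset of $X$, and an expectation to every real function on $X$.

\subsection{Type Structures}

\begin{definition}
An $\F$-valued \textbf{type structure} $\mathcal T=(T_i,\beta_i)_{i\in I}$
consists of spaces $T_i$ and, for each $t_i\in T_i$, an $\F$-valued CNPS
$\beta_i(t_i)$ on $X_{-i}:=S_{-i}\times T_{-i}$, such that the maps
$\pref{\beta_i}:T_i\to\mathcal P_i(T_{-i})$ are measurable.

It is \textbf{complete} if, for each $i$, every cautious CNPS on $X_{-i}$, with
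values in any field, is equivalent to some $\beta_i(t_i)$. It is
\textbf{$\F$-complete} if this holds for every cautious $\F$-valued CNPS.
\end{definition}

The conditional type structures of Battigalli and Siniscalchi (1999) are
examples, with the Borel sets as the measurable sets. So are lexicographic type
structures for static games, once a finite LPS $(\nu_l)$ is replaced by the
normalization of $\sum_l\epsilon^l\nu_l$.

A \textbf{morphism} from $\mathcal T'$ to $\mathcal T$ is a profile of measurable
maps $\phi_i:T_i'\to T_i$ such that
$\pref{\beta_i}\circ\phi_i=\widehat{\phi_{-i}}\circ\pref{\beta_i'}$. A structure
is \textbf{terminal} if every structure, with values in any field, has exactly
one morphism into it.

\section{c-Strong Belief}

\begin{definition}\label{def:csb}
A set $E\subseteq X$ is \textbf{c-strongly believed} under $\mu$ if
$E\neq\emptyset$ and, for all $h\in H$ and all measurable $C$ and $D$,
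\[
C\text{ meets }E\cap[h]\ \text{ and }\ D\text{ misses }E
\quad\Longrightarrow\quad \mu(C|h)\gg\mu(D|h).
\]
\end{definition}

For nonempty $E$ and a singleton $Y$, this is Definition 2 of De Vito (2025). In
general $C$ may describe beliefs of the co-players, so the player is cautious
about much more than the payoff-relevant parts of $E$. The set $E$ need not be
measurable; Remark \ref{rem:nonmeas} explains why this must be allowed.

It suffices to check the definition at $h=\varnothing$. Indeed, that case gives
$\mu(C\cap[h])\gg\mu(D\cap[h])$, and we may divide by $\mu([h])>0$. Caution is
c-strong belief in $X$. Moreover, c-strong belief in $E$ says that certain bets
$\one_C-n\one_D$ have positive expectation. So it depends only on $\pref{\mu}$,
and it defines a closed set of preferences.

We next state BFK's preference-based notion. Its axioms make sense for any
hyperfinite belief.

\begin{definition}\label{def:assume}
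A set $E\subseteq X$ is \textbf{assumed} under a hyperfinite $\mu$ if the
following hold.

(i) Nontriviality: $E\neq\emptyset$, and $\mu(O\cap E)>0$ for every open $O$ that
meets $E$.

(ii) Strict determination: for every bounded $f:X\to\R$, if
$\E_\mu(f\one_E)>0$ then $\E_\mu(f)>0$.
\end{definition}

Assumption implies c-strong belief: apply (i) to $C$ and (ii) to
$\one_C-n\one_D$. Another sufficient condition for c-strong belief in a nonempty
$E$ is
\begin{equation}\label{eq:point}
\mu(\{x\})\gg\mu(X\setminus E)\quad\text{for every }x\in E.
\end{equation}
This is De Vito's definition with states in place of strategies. It refers to no
topology and no algebra.

\section{Epistemic Conditions}

Fix a type structure. We apply the best rationalization principle to
strategy-type pairs, and let it run through all ordinals.

\begin{definition}\label{def:R}
Consider the following sets.
\begin{description}
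\item[(Step $0$)] For every $i\in I$, let $R_i^0:=S_i\times T_i$.
\item[(Step $\alpha>0$)] For every $i\in I$, let $R_i^\alpha$ be the set of pairs
$(s_i,t_i)$ such that, under $\beta_i(t_i)$, strategy $s_i$ is optimal and
$R_{-i}^\gamma:=\times_{j\neq i}R_j^\gamma$ is c-strongly believed for every
$\gamma<\alpha$.
\end{description}
Let $R^\alpha:=\times_{i\in I}R_i^\alpha$.
\end{definition}

These sets decrease with $\alpha$. They are closed, since optimality of $s_i$ is
a measurable condition on $t_i$ and c-strong belief is a closed one. The set
$R^1$ is \textbf{cautious rationality}. The set $R^\omega=\cap_{n\in\N}R^n$ is
\textbf{cautious rationality and common c-strong belief in it}. We say that a
type $t_i$ is in $R_i^\alpha$ if some pair $(s_i,t_i)$ is, and we write $\proj$
for the projection onto strategies.

With hyperfinite beliefs, BFK's construction can be carried out as well. Its
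first step requires optimality and positive probability for every nonempty open
set, which gives $R^1$. Each later step adds assumption of the co-players' set
from the preceding step. The intersection of the finite steps is \textbf{RCAR}.

\section{Results}

We begin with the existence of rich structures.

\begin{theorem}\label{thm:canon}
(i) There is a complete and terminal hyperreal-valued structure $\mathcal T^*$ in
which each $T_i^*$ is a Stone space and $\pref{\beta_i}$ is a homeomorphism onto
$\mathcal P_i(T_{-i}^*)$.

(ii) There is a complete structure $\mathcal T^+$ whose type spaces are Stone
spaces and whose types are all cautious.

(iii) For every field $\F$, there is an $\F$-valued structure $\mathcal T^{\F}$
in which each $\beta_i$ is a bijection onto the set of all $\F$-valued CNPSs on
$X_{-i}$.

If $\K$ is countable, the algebras of all these structures are countable.
\end{theorem}

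We call $\mathcal T^*$ the \textbf{canonical} structure. Its types are the
coherent hierarchies of preferences, and its measurable sets are the finite-order
events. It depends only on the game tree and on $\K$. For countable $\K$, its
type spaces are compact and metrizable.

The next theorem is the epistemic characterization.

\begin{theorem}\label{thm:char}
In every complete type structure,
\[
\proj R^n=S^n\ \text{ for all finite }n,\qquad
\proj R^\alpha=S^\infty\ \text{ for all }\alpha\geq\omega.
\]
If in addition the type spaces are compact, then $R^\alpha=R^\omega$ for all
$\alpha\geq\omega$. In that case every type in $R_i^\omega$ c-strongly believes
$R_{-i}^\omega$.
\end{theorem}

In $\mathcal T^+$, caution holds at every state and is therefore transparent. So
Theorem \ref{thm:char} gives a foundation of the kind De Vito (2025) anticipated.
Applied to $\mathcal T^*$, it shows that transparency can be dropped without
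changing behavior.

The characterization does not rest on a weakening of BFK's axioms.

\begin{theorem}\label{thm:rcar}
Let $G$ be nontrivial. The beliefs in $\mathcal T^*$ can be replaced by
equivalent hyperfinite beliefs, with values in one hyperreal field, so that the
following holds. For every cautious belief $\mu=\beta_i(t_i)$ and every
$E=R_{-i}^\alpha$ with $\alpha\leq\omega$, these statements are equivalent:

(a) $E$ is c-strongly believed under $\mu$;

(b) $E$ is assumed under $\mu$;

(c) $\mu(\{x\})\gg\mu(X_{-i}\setminus E)$ for every $x\in E$.

\noindent With these beliefs, RCAR equals $R^\omega$. It is nonempty, its
projection is $S^\infty$, and every type in $R_i^\omega$ assumes
$R_{-i}^\omega$.
\end{theorem}

Taking $\alpha=0$ shows that a cautious type gives positive probability to each
point of $X_{-i}$. The representing measures are chosen with the payoffs in view.
The sets $R^\alpha$, however, do not depend on that choice: whether $(s_i,t_i)$
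belongs to $R_i^\alpha$ is determined by the strategy and the hierarchy.

Our last theorem determines which fields allow unbounded cautious reasoning.

\begin{theorem}\label{thm:field}
Let $G$ be nontrivial, let $\F$ be non-Archimedean, and fix an $\F$-valued,
$\F$-complete type structure.

(i) If $R^\omega\neq\emptyset$, then the value group of $\F$ is not cyclic.
Moreover, no LPS of any ordinal length then ranks bets as the initial belief of a
type in $R_i^\omega$ does.

(ii) Suppose that the algebras are countable. Then $\proj R^n=S^n$ for all finite
$n$. If the value group of $\F$ is not cyclic, then also
$\proj R^\omega=S^\infty$.
\end{theorem}

By Theorem \ref{thm:canon}(iii), with $\K$ countable, structures as in (ii) exist
for every $\F$. In all of them, $R^\omega$ is empty \textit{exactly when} the
value group is cyclic. For $\F=\R(\epsilon)$ we recover the pattern found by BFK:
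each finite level is possible, but their conjunction is not. So finite
additivity, our topology and Definition \ref{def:csb} do not by themselves remove
the impossibility. Each further level of sophistication must be infinitely more
likely than the failure to reach it, and this requires an ascending sequence as
in (\ref{eq:chain}). Making an LPS longer, even transfinitely, does not provide
one.

We close with three remarks.

\begin{remark}
The first assertion of Theorem \ref{thm:char} remains true if the sets $C$ in
Definition \ref{def:csb} are restricted to any family that contains the sets
$[s_{-i}]$.
\end{remark}

Indeed, Lemma \ref{lem:sound} below uses only those sets $C$, while the beliefs
built in the proof of Theorem \ref{thm:char} meet the unrestricted requirement.
The smallest family gives a sequential, non-standard counterpart of the
conditions of Catonini and De Vito (2024).

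\begin{remark}
Take an enlargement of the canonical structure of Battigalli and Siniscalchi
(1999), and let the measurable sets of types be the extensions ${}^*B$ of Borel
sets $B$. This structure is compact and complete, so Theorem \ref{thm:char}
applies to it.
\end{remark}

Measurability of the belief maps follows by transfer. In an enlargement, the
extensions of any family of standard sets with the finite intersection property
have a common point. This gives compactness. It also gives completeness, because
by Lemma \ref{lem:transfer}(ii) any finitely many comparisons of bets made by a
CNPS are made by some standard type.

\begin{remark}\label{rem:nonmeas}
If $G$ is nontrivial, then in every complete structure the sequence $(R^\alpha)$
is eventually constant, and its final value is a nonempty closed set that is not
measurable.
\end{remark}

Thus something of BFK's impossibility remains. In a complete structure the
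players can believe the final outcome of their reasoning, but it cannot be one of
the events on which they bet.

\section*{Appendix: Proofs}

Let $X=S_{-i}\times Y$. A \textbf{partition} of $X$ always means a finite
partition into nonempty measurable cells, each contained in some $[s_{-i}]$. A
\textbf{condition} is a finite Boolean combination of inequalities
$\E(f|h)\geq0$, where the functions $f:X\to\R$ are arbitrary.

\begin{lemma}\label{lem:transfer}
(i) Let $\Psi$ be a set of conditions. If each finite subset of $\Psi$ holds for
some simple CNPS, then all of $\Psi$ holds for some hyperfinite CNPS. Its field
can be chosen to depend only on an upper bound for the cardinality of $\Psi$.

(ii) Let a CNPS $\mu$ satisfy finitely many conditions whose functions are
constant on the cells of a partition $\Pi$. There are real numbers $w(P|h)$ such
that, for any finitely supported real probabilities $\sigma_P$ on the cells, the
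measures $\sum_{P\in\Pi}w(P|h)\sigma_P$ form a simple CNPS that satisfies those
conditions.
\end{lemma}

\pf{Proof} (i) Index $\Psi$ by a subset of an infinite cardinal $\kappa$, and let
$\Lambda$ be the set of finite subsets of $\kappa$. Take an ultrafilter
$\mathcal U$ on $\Lambda$ that contains $\{\lambda:k\in\lambda\}$ for each
$k\in\kappa$. For each $\lambda$, choose a simple $\mu_\lambda$ that satisfies
the conditions with indices in $\lambda$. Every condition then holds on a member
of $\mathcal U$, so it holds for the associated hyperfinite CNPS.

(ii) The axioms of a CNPS on $\Pi$, together with the given conditions, form a
finite Boolean combination of polynomial inequalities with real coefficients. The
numbers $\mu(P|h)$ solve it in an ordered extension of $\R$, hence in a real
closed one. By the Tarski--Seidenberg transfer principle, it has a real solution
$w(P|h)$. Each cell lies inside or outside each $[h]$, so the chain rule for
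cells implies the chain rule for all subsets.\epf

\begin{lemma}\label{lem:ext}
Let $\mathcal Q_i$ denote either $\mathcal P_i$ or $\mathcal P_i^+$.

(i) Let $q^n:Y\to Y^n$ and $\pi^n:Y^{n+1}\to Y^n$ be measurable surjections with
$q^n=\pi^n\circ q^{n+1}$. Let $p^n\in\mathcal Q_i(Y^n)$ satisfy
$\widehat{\pi^n}(p^{n+1})=p^n$ for all $n$. Then some $p\in\mathcal Q_i(Y)$
satisfies $\widehat{q^n}(p)=p^n$ for all $n$.

(ii) If $\phi:Y'\to Y$ is a measurable surjection, then $\widehat\phi$ maps
$\mathcal Q_i(Y')$ onto $\mathcal Q_i(Y)$.

(iii) $\mathcal Q_i(Y)$ is a Stone space, and the preferences of simple CNPSs are
dense in $\mathcal P_i(Y)$.
\end{lemma}

\pf{Proof} (i) For all $n$, $h$ and bets $f$ on $S_{-i}\times Y^n$, impose
$\E(f\circ q^n|h)\geq0$ if $(h,f)\in p^n$, and its negation otherwise. In the
cautious case, also require every nonempty measurable $C$ to have positive
probability.

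Take finitely many of these conditions. By coherence, those of the first kind can
be written at a single level $n$. Choose a partition $\Pi$ of $S_{-i}\times Y^n$
on whose cells their bets are constant. Apply Lemma \ref{lem:transfer}(ii) to a
CNPS with preference $p^n$, adding in the cautious case the conditions that all
cells have positive probability. For each cell $P$, choose a finite nonempty
subset of $(q^n)^{-1}(P)$ that meets every listed $C$ meeting $(q^n)^{-1}(P)$.
Spread $w(P|h)$ uniformly over this subset. The resulting simple CNPS satisfies
the listed conditions, so Lemma \ref{lem:transfer}(i) applies.

(ii) Images of cautious CNPSs under surjections are cautious. For surjectivity,
apply (i) to a constant sequence.

(iii) Regard preferences as points of the compact product of copies of $\{0,1\}$
indexed by the pairs $(h,f)$. By the two parts of Lemma \ref{lem:transfer},
$\mathcal P_i(Y)$ is exactly the closure of the set of preferences of simple
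CNPSs. The subset $\mathcal P_i^+(Y)$ is closed. It is nonempty by (ii), applied
to the map from $Y$ to a singleton.\epf

The last argument also shows that every preference has a hyperfinite
representative.

\pf{Proof of Theorem \ref{thm:canon}} Let $\mathcal Q_i=\mathcal P_i$ for part
(i), and $\mathcal Q_i=\mathcal P_i^+$ for part (ii). Let $Y_i^0$ be a singleton
and $Y_i^{n+1}:=\mathcal Q_i(Y_{-i}^n)$. Let $\pi_i^0:Y_i^1\to Y_i^0$ be
constant, and let $\pi_i^{n+1}:=\widehat{\pi_{-i}^n}$. By Lemma \ref{lem:ext},
these maps are measurable surjections between Stone spaces. Put
\[
T_i:=\{(y^n)_{n\geq0}: y^n\in Y_i^n\text{ and }\pi_i^n(y^{n+1})=y^n
\text{ for all }n\}.
\]
The projections $q_i^n:T_i\to Y_i^n$ are onto. With the preimages of measurable
sets under these projections as its algebra, $T_i$ is a Stone space.

Define $\Phi_i:\mathcal Q_i(T_{-i})\to T_i$ by
$q_i^{n+1}\circ\Phi_i=\widehat{q_{-i}^n}$. This map is measurable. It is
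injective because every bet factors through some $q_{-i}^n$, and it is onto by
Lemma \ref{lem:ext}(i). Being a continuous bijection of Stone spaces, it is a
homeomorphism, and its inverse is measurable. Let $\beta_i(t_i)$ be a hyperfinite
representative of $\Phi_i^{-1}(t_i)$. By Lemma \ref{lem:transfer}(i), one
hyperreal field serves for all types. This gives complete structures
$\mathcal T^*$ and $\mathcal T^+$.

For terminality, take any structure $\mathcal T'$. Measurable maps
$\phi_i:T_i'\to T_i^*$, with coordinates $\phi_i^n:=q_i^n\circ\phi_i$, form a
morphism if and only if
\[
\phi_i^{n+1}=\widehat{\phi_{-i}^n}\circ\pref{\beta_i'}\quad\text{for all $i$ and $n$}.
\]
Since $\phi_i^0$ is constant, this recursion has a unique solution. By induction
its terms are measurable and satisfy $\pi_i^n\circ\phi_i^{n+1}=\phi_i^n$. So
exactly one morphism exists.

For (iii), let $T_i^{\F}$ be the set of $\F$-valued CNPSs on
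$S_{-i}\times T_{-i}^*$, and let $\theta_i(\mu):=\Phi_i(\pref{\mu})\in T_i^*$.
The measurable subsets of $T_i^{\F}$ are the preimages under $\theta_i$ of
measurable sets. By Lemma \ref{lem:ext}(iii), each $\theta_i$ has dense range.
Hence taking preimages is an isomorphism from the algebra of
$S_{-i}\times T_{-i}^*$ onto that of $S_{-i}\times T_{-i}^{\F}$. Let
$\beta_i(\mu)$ be $\mu$ transported by this isomorphism. Then $\beta_i$ is the
required bijection. Under the same identification,
$\pref{\beta_i}=\Phi_i^{-1}\circ\theta_i$, which is measurable.

Finally, if $\K$ is countable, a countable algebra carries countably many bets.
By induction, all the algebras above are countable.\epf

From now on, put $S^\alpha:=S^\infty$ for $\alpha\geq\omega$.

\begin{lemma}\label{lem:sound}
In any type structure, if $\alpha>0$ and $\proj R^\gamma=S^\gamma$ for all
$\gamma<\alpha$, then $\proj R_i^\alpha\subseteq S_i^\alpha$ for all $i$.
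\end{lemma}

\pf{Proof} Let $(s_i,t_i)\in R_i^\alpha$ and $\mu:=\beta_i(t_i)$. Fix a finite
$n<\alpha$. Suppose that a mixed strategy weakly dominates $s_i$ on $S_{-i}^n$,
with strict inequality at $s_{-i}\in S_{-i}^n$. The set $[s_{-i}]$ meets
$R_{-i}^n$, whereas $D:=(S_{-i}\setminus S_{-i}^n)\times T_{-i}$ misses it. So
$\mu([s_{-i}])\gg\mu(D)$. The expected gain from the mixed strategy is at least
$a\mu([s_{-i}])-b\mu(D)$ for some positive reals $a$ and $b$. This is positive,
which contradicts optimality. By induction on $n$, we get $s_i\in S_i^{n+1}$ for
all finite $n<\alpha$.\epf

\pf{Proof of Theorem \ref{thm:char}} We prove $\proj R^\alpha=S^\alpha$ by
transfinite induction. The case $\alpha=0$ is immediate. Let $\alpha>0$ and
$s_i\in S_i^\alpha$. By Lemma \ref{lem:sound}, it suffices to find $t_i$ with
$(s_i,t_i)\in R_i^\alpha$.

Let $\Psi$ require that $s_i$ maximize initial expected payoff, and that
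$\mu(C)>n\mu(D)$ whenever $n\in\N$, $\gamma<\alpha$, and the measurable sets $C$
and $D$ respectively meet and miss $R_{-i}^\gamma$. Take a finite subset of
$\Psi$, and let $0=\gamma_0<\dots<\gamma_k<\alpha$ include the ordinals it
involves. By (F2), and because $(S^n)$ is eventually constant, $s_i$ is a best
reply to a real probability $\nu_l$ with support
$S_{-i}^{\gamma_l}=\proj R_{-i}^{\gamma_l}$. So there is a finitely supported
real probability $\nu_l'$ on $R_{-i}^{\gamma_l}$ that has marginal $\nu_l$ and
charges every listed $C$ meeting $R_{-i}^{\gamma_l}$.

As in Lemma 1 of De Vito (2025), but with a real $\eta\in(0,1)$, normalize the
measure
\[
\sum_{l=0}^k\eta^{k-l}\nu_l'.
\]
It charges every $[s_{-i}]$, so it defines a simple CNPS, and $s_i$ is a best
reply to it. Suppose that a listed $C$ meets $R_{-i}^{\gamma_l}$ and that $D$
misses $R_{-i}^{\gamma_l}$. Before normalization, $C$ has mass at least
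$\eta^{k-l}\nu_l'(C)$, while $D$ has mass at most $k\eta^{k-l+1}$. So the listed
conditions hold for small $\eta$.

By Lemma \ref{lem:transfer}(i), some CNPS satisfies $\Psi$. It c-strongly
believes each $R_{-i}^\gamma$ with $\gamma<\alpha$. In particular it is cautious,
and $s_i$ is optimal under it. Completeness provides the type $t_i$.

Now let the type spaces be compact, and let $\mu$ be the belief of a type in
$R_i^\omega$. Take a measurable $C$ that meets $R_{-i}^\omega$ and a measurable
$D$ that misses it. The closed sets $D\cap R_{-i}^n$ decrease to the empty set,
so $D$ misses some $R_{-i}^n$. Since $C$ meets this set, $\mu(C)\gg\mu(D)$. Hence
$R^{\omega+1}=R^\omega$, and the sequence is constant from then on.\epf

The proof of Theorem \ref{thm:rcar} uses the fact that, in the canonical
structure, each level of reasoning is nowhere dense in the preceding one.

\begin{lemma}\label{lem:thin}
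Let $G$ be nontrivial. In $\mathcal T^*$, for every finite $n$, every measurable
set that meets $R_i^n$ also meets $R_i^n\setminus R_i^{n+1}$. The same holds with
$-i$ in place of $i$.
\end{lemma}

\pf{Proof} We first show that each $X_{-i}$ is infinite. If $X_{-i}$ has two
points, then it has a nonempty proper measurable subset. This subset can receive
any rational probability in $(0,1)$, so $T_i^*$ is infinite. Some player $j$ has
two strategies. Hence $T_i^*$ is infinite for all $i\neq j$, and then so is
$T_j^*$.

For given $n$, the claim for $-i$ follows from the claim for single players,
because measurable sets are unions of rectangles. We proceed by induction on $n$.
It suffices to consider a measurable $B$ that contains some
$(s_i,t_i)\in R_i^{n+1}$. Let $\mu:=\beta_i(t_i)$. Since $\pref{\beta_i}$ is a
homeomorphism onto $\mathcal P_i(T_{-i}^*)$, membership in $B$ depends on
finitely many bets. So there is a partition $\Pi$ of $X_{-i}$ such that every
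probability $\nu$ agreeing with $\mu$ on $\Pi$ is equivalent to the belief of a
type $t_i'$ with $(s_i,t_i')\in B$. Strategy $s_i$ is optimal under any such
$\nu$.

If $n=0$, put the mass of each cell on one of its points. As $X_{-i}$ is an
infinite Stone space, some nonempty measurable set avoids these points. So the
resulting $\nu$ is not cautious, and $(s_i,t_i')\in R_i^0\setminus R_i^1$.

If $n\geq1$, take a cell $P$ with $\mu(P)\geq1/|\Pi|$. Since $\mu$ c-strongly
believes $R_{-i}^n$, the cell meets $R_{-i}^n$. By the inductive hypothesis, it
contains a point $x\in R_{-i}^{n-1}\setminus R_{-i}^n$. With $\delta_x$ the point
mass at $x$, put
\[
\nu:=\mu-\tfrac12\mu(\cdot\cap P)+\tfrac12\mu(P)\delta_x.
\]
Then $\nu$ agrees with $\mu$ on $\Pi$. Also $\nu\geq\mu/2$, and
$\nu(D)\leq\mu(D)$ whenever $x\notin D$. So $\nu$ c-strongly believes $R_{-i}^m$
for all $m<n$. Since $R_{-i}^n$ is closed, some measurable $D$ contains $x$ and
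misses $R_{-i}^n$. As $\nu(D)\geq1/(2|\Pi|)$, the set $R_{-i}^n$ is not
c-strongly believed. Thus $(s_i,t_i')\in R_i^n\setminus R_i^{n+1}$.\epf

\pf{Proof of Theorem \ref{thm:rcar}} Replacing beliefs by equivalent ones leaves
every $R^\alpha$ unchanged. These sets are nonempty by Theorem \ref{thm:char}, so
each of (b) and (c) implies (a), as noted in Section 4. Types that are not
cautious receive any hyperfinite representative.

Fix a cautious belief $\mu=\beta_i(t_i)$. Let $\Psi$ consist of the following
conditions: agreement with $\pref{\mu}$ on every pair $(h,f)$; and, for each
$E=R_{-i}^\alpha$ with $\alpha\leq\omega$ that $\mu$ c-strongly believes,
\begin{align}
&\E(\one_{\{x\}}-n\one_{X_{-i}\setminus E})>0
&&\text{for all }x\in E,\ n\in\N,\tag{A.1}\\
&\E(f\one_E)>0\ \Rightarrow\ \E(f)>0
&&\text{for all }f:X_{-i}\to\R.\tag{A.2}
\end{align}
A hyperfinite CNPS that satisfies $\Psi$ is equivalent to $\mu$, and satisfies
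(b) and (c) whenever (a) holds. The cardinality of $\Psi$ has a bound that does
not depend on the type. By Lemma \ref{lem:transfer}(i), it therefore suffices to
satisfy any finite subset of $\Psi$ with a simple CNPS.

(\textit{Reduction to a finite LPS}) List the sets $E$ in this finite subset,
together with $X_{-i}$, as
\[
X_{-i}=E_0\supsetneq E_1\supsetneq\dots\supsetneq E_k,
\]
and put $E_{k+1}:=\emptyset$. By Lemma \ref{lem:thin}, every measurable set that
meets $E_m$ meets $E_m\setminus E_{m+1}$. Let $W$ be the finite set of points in
the listed instances of (A.1). Choose a partition $\Pi$ on whose cells the listed
bets are constant. Since each $E_m$ is closed, we may refine $\Pi$ so that the
cell of any $x\in W\setminus E_m$ misses $E_m$.

By (F1), some LPS $(\nu_0,\dots,\nu_L)$ on $\Pi$ gives each function on $\Pi$ the
sign of its expectation under $\mu$. For each cell $P$, let
\[
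l(P):=\min\{l:\nu_l(P)>0\},\qquad d(P):=\max\{m:P\text{ meets }E_m\}.
\]
The first number exists because $\mu$ is cautious. If $d(P)>d(P')$, then
$\mu(P)\gg\mu(P')$, and so $l(P)<l(P')$. It follows that
\[
r(l):=\min\{d(P):l(P)\leq l\}
\]
is nonincreasing in $l$ and satisfies $r(l(P))=d(P)$.

(\textit{Placing the mass}) If $\nu_l(P)>0$, then $r(l)\leq d(P)$. So $P$ meets
$E_{r(l)}$, and hence
\[
P\cap(E_{r(l)}\setminus E_{r(l)+1})\neq\emptyset.
\]
Spread $\nu_l(P)$ uniformly over a finite nonempty subset of this intersection
that includes all points of $W$ lying in the intersection. This gives a finitely
supported probability $\nu_l'$ on $E_{r(l)}\setminus E_{r(l)+1}$ that agrees with
$\nu_l$ on $\Pi$.

For real $\eta>0$, the normalization of $\sum_l\eta^l\nu_l'$ charges every cell,
so it defines a simple CNPS. For any finitely many functions and small $\eta$,
its initial expectations have the signs given by the LPS
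$(\nu_0',\dots,\nu_L')$. It remains to check these signs.

(\textit{Verification}) For a listed bet $f$, the function $f\one_{[h]}$ is
constant on cells. It therefore has the same sign as under $\mu$, which gives
agreement on $(h,f)$.

Fix $E=E_m$. The indices with $r(l)\geq m$ form an initial segment. For those
indices $\nu_l'$ is concentrated on $E$, and for all later ones it is
concentrated on $X_{-i}\setminus E$. So if $f\one_E$ has positive sign, then $f$
has positive sign. This is (A.2).

Finally, let $x\in W\cap E$, and let $P$ be its cell. By the choice of $\Pi$, we
have $x\in E_{d(P)}\setminus E_{d(P)+1}$. Hence $\nu_{l(P)}'(\{x\})>0$. Since
$r(l(P))=d(P)\geq m$, the index $l(P)$ lies in the initial segment. So $x$ is
charged before $X_{-i}\setminus E$, which gives (A.1).

This proves the equivalence. BFK's first step is $R^1$, and its types are
cautious. By induction and the equivalence of (a) and (b), their $n$-th step is
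$R^n$. So RCAR equals $R^\omega$. The remaining claims follow from Theorem
\ref{thm:char} and the equivalence for $\alpha=\omega$.\epf

\begin{lemma}\label{lem:strict}
Fix an $\F$-valued, $\F$-complete structure, and $\alpha>0$ with
$R^\alpha\neq\emptyset$.

(i) If $G$ is nontrivial, then $R^1\neq R^0$.

(ii) If a measurable $D\subseteq X_{-i}$ misses $R_{-i}^\alpha$ but meets
$R_{-i}^\gamma$ for every $\gamma<\alpha$, then $R_i^{\alpha+1}\neq R_i^\alpha$.
\end{lemma}

\pf{Proof} In both parts, let $\mu$ be the belief of a type in $R_i^\alpha$, for
the player $i$ concerned.

(i) Let $U_i(s_i,s_{-i})<U_i(s_i',s_{-i})$ and $x\in[s_{-i}]$. For small real
$\eta>0$, the probability $\eta\mu+(1-\eta)\delta_x$ is cautious, and $s_i$ is
not optimal under it. Some type has an equivalent belief.

(ii) The nonempty sets $D\cap R_{-i}^\gamma$, $\gamma<\alpha$, form a chain. So
some ultrafilter contains them all. Let $v$ be the corresponding $\{0,1\}$-valued
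probability, and let $\nu:=(\mu+v)/2$. A measurable set that misses some
$R_{-i}^\gamma$ with $\gamma<\alpha$ is $v$-null. Hence $\nu$ c-strongly believes
each of these sets. It does not c-strongly believe $R_{-i}^\alpha$, because
$\nu(D)\geq1/2$. A type with an equivalent belief, paired with a best reply, lies
in $R_i^\alpha\setminus R_i^{\alpha+1}$.\epf

\pf{Proof of Theorem \ref{thm:field}} (i) Suppose $R^\omega\neq\emptyset$. By
Lemma \ref{lem:strict}(i), some player's set shrinks at the first step. If
$R_j^n\neq R_j^{n-1}$ and $i\neq j$, then $R_{-i}^n$ is a closed proper subset of
$R_{-i}^{n-1}$. Some measurable set misses the former and meets the latter, so
Lemma \ref{lem:strict}(ii) gives $R_i^{n+1}\neq R_i^n$. Thus at every step some
player's set shrinks, and the sets of all other players shrink at the next step.

Consequently, for each $i$ there are $n_0<n_1<\cdots$ with
$R_{-i}^{n_k}\neq R_{-i}^{n_k+1}$. Choose a measurable $D_k$ that meets
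$R_{-i}^{n_k}$ and misses $R_{-i}^{n_k+1}$. Then $D_{k+1}$ meets
$R_{-i}^{n_k+1}$. So the belief $\mu$ of any type in $R_i^\omega$ satisfies
\[
0<\mu(D_0)\ll\mu(D_1)\ll\mu(D_2)\ll\cdots\ll1.
\]
By Remark \ref{rem:cyclic}, the value group is not cyclic. If an LPS ranked bets
as $\mu$ does, the first indices at which it charges $D_0,D_1,\dots$ would form
an infinite decreasing sequence of ordinals, which is impossible.

(ii) Let $\alpha>0$ be finite, or let $\alpha=\omega$ if the value group is not
cyclic. Suppose inductively that $\proj R^n=S^n$ for all $n<\alpha$, and let
$s_i\in S_i^\alpha$. By Lemma \ref{lem:sound} and $\F$-completeness, it suffices
to find an $\F$-valued $\mu$ that makes $s_i$ optimal and c-strongly believes
$R_{-i}^n$ for all $n<\alpha$.

Choose positive numbers $\epsilon_n\ll1$, for $n<\alpha$, each infinitely smaller
than the next. For finite $\alpha$ use powers of one infinitesimal, and for
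$\alpha=\omega$ use Remark \ref{rem:cyclic}. For a nonempty measurable $C$,
define
\[
e(C):=\begin{cases}
1&\text{if $C$ meets $R_{-i}^n$ for every $n<\alpha$},\\
\epsilon_n&\text{otherwise, with $n$ the largest index such that $C$ meets $R_{-i}^n$}.
\end{cases}
\]
Then $e(C\cup C')=\max\{e(C),e(C')\}$. If $n<\alpha$, $C$ meets $R_{-i}^n$, and a
nonempty $D$ misses it, then $e(C)\gg e(D)$. So it is enough to make $s_i$ a best
reply while ensuring that
\begin{equation}
\mu(C)\asymp e(C)\quad\text{for every nonempty measurable }C.\tag{A.3}
\end{equation}

We start with the partition into the sets $[s_{-i}]$. Choose $N<\alpha$ such that
$S_{-i}^n=S_{-i}^N$ whenever $N\leq n<\alpha$. For $n\leq N$, use (F2) to choose
a real probability $\nu_n$ with support $S_{-i}^n$ to which $s_i$ is a best
reply. Let the marginal of $\mu$ on $S_{-i}$ be the normalization of
\[
\nu_N+\sum_{n<N}\epsilon_n\nu_n.
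\]
Then $s_i$ is a best reply, and (A.3) holds for each $[s_{-i}]$.

Enumerate the measurable subsets of $X_{-i}$, and refine the partition by one of
them at a time. When a cell $P$ splits into two nonempty cells, name them $P'$
and $P''$ so that $e(P')=e(P)\geq e(P'')$, and put
\[
\mu(P''):=\frac{e(P'')}{2e(P)}\,\mu(P),\qquad\mu(P'):=\mu(P)-\mu(P'').
\]
Then $\mu(P'')\asymp e(P'')$. Also $\mu(P)/2\leq\mu(P')\leq\mu(P)$, so
$\mu(P')\asymp e(P')$. Every measurable set is a union of cells at some finite
stage, and later splits preserve its mass. This defines a finitely additive
$\F$-valued probability. A finite sum of positive terms has the order of its
largest term, so (A.3) holds.\epf

\pf{Proof of Remark \ref{rem:nonmeas}} A decreasing sequence of sets indexed by
all ordinals is eventually constant. Let $\alpha$ be the least ordinal with
$R^{\alpha+1}=R^\alpha$. Then $R^\alpha$ is the final value. It is closed, and it
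is nonempty by Theorem \ref{thm:char}. By Lemma \ref{lem:strict}(i), $\alpha>0$.
Since $I$ is finite, some player $j$ has $R_j^\gamma\neq R_j^\alpha$ for all
$\gamma<\alpha$. Take $i\neq j$. If $R^\alpha$ were measurable, its section
$R_{-i}^\alpha$ would be measurable too. Lemma \ref{lem:strict}(ii), with
$D=X_{-i}\setminus R_{-i}^\alpha$, would then contradict
$R^{\alpha+1}=R^\alpha$.\epf

\end{document}
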